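\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\GapMAJ}{\mathsf{GapMAJ}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\QCC}{\mathsf{QCC}}
\newcommand{\QIC}{\mathsf{QIC}}
\newcommand{\Rate}{\mathsf{Rate}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\eps}{\varepsilon}

\title{Gap-Majority and Symmetric Composition Theorems \\ for Quantum Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
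The gap-majority lemma of Sawettamalya and Yu says that a classical protocol deciding whether $\sum_{i=1}^n f(X_i,Y_i)$ is above $0.01\sqrt n$ or below $-0.01\sqrt n$ pays the information cost of $f$, less a constant, $n$ times over. We prove theorems of this kind for entanglement-assisted quantum communication.

First, over any distribution on which $f$ is balanced, an $r$-round gap-majority protocol that sends $C$ qubits yields an $O(r)$-round protocol for $f$ with constant advantage and quantum information cost $O(C/\sqrt n+1)$. Second, we determine the cost of composing with \emph{every symmetric gadget} $g$, total or partial:
\[
\QIC(g\circ f^n)=\Theta\bigl(\Q(g)\cdot\QIC(f)\bigr)
\]
for every $f$ such that $\QIC(f)$ exceeds a universal constant. Here $\Q$ is quantum query complexity, and $\QIC$ is quantum information complexity under the worst distribution, with vanishing error and unrestricted rounds. For an arbitrary gadget, we prove the lower bound with the spectral sensitivity of $g$ in place of $\Q(g)$, up to an additive loss of $O(\min\{n,\Q(g)\log n\})$.
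\end{abstract}

\section{Introduction}

A composition theorem expresses the cost of $g\circ f^n$ as a product of two terms, one for the outer gadget $g$ and one for the two-party base function $f$. In randomized communication, information complexity has produced such theorems with no structural assumption on $f$. A recent example concerns the \emph{gap-majority} gadget
\[
\GapMAJ_n(z):=\begin{cases}+1&\text{if }\sum_i z_i\ge 0.01\sqrt n,\\ -1&\text{if }\sum_i z_i\le -0.01\sqrt n.\end{cases}
\]
Sawettamalya and Yu \cite{SY26} proved that $\GapMAJ_n\circ f^n$ needs $n\cdot(I-O(1))$ bits of information whenever $f$ needs $I$ bits. Sawettamalya \cite{Saw26a} and, concurrently, Wang \cite{Wan26} obtained the same bound while preserving the number of rounds. These lemmas turn a hard decision problem into a hard approximation problem.

Quantum players can decide gap-majority with only $O(\sqrt n)$ evaluations of $f$, by quantum counting \cite{BHMT02,BCW98}. For them, the natural factor to expect from a gadget $g$ is its bounded-error quantum query complexity $\Q(g)$. We first prove this lower bound for gap-majority, in the distributional and bounded-round setting of \cite{Saw26a}. All protocols may use prior entanglement.

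\begin{theorem}[Gap-majority lemma for quantum communication]\label{thm:gap}
Let $f:\mathcal X\times\mathcal Y\to\{\pm1\}$ have mean zero under a distribution $\mu$. Suppose an $r$-round quantum protocol sends $C$ qubits and computes $\GapMAJ_n\circ f^n$ with probability $0.99$ over $\mu^n$. Then some quantum protocol $\eta$ with $8r+O(1)$ rounds computes $f$ with probability $0.51$ over $\mu$ and has quantum information cost
\[
\QIC_\mu(\eta)\le O\left(\frac{C}{\sqrt n}\right)+O(1).
\]
\end{theorem}

Our main result gives matching bounds for all symmetric gadgets. Write $\QIC(F)$ for the quantum information complexity of $F$ under the worst distribution, as the error tends to zero, with no limit on rounds. We will see that $\QIC(F)=O(\QCC(F)+1)$, where $\QCC$ is quantum communication complexity with error $1/3$. The lower bounds below therefore also apply to ordinary bounded-error communication.

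\begin{theorem}[Composition with symmetric gadgets]\label{thm:sym}
For every non-constant symmetric $g$ on $n$ bits and every Boolean two-party function $f$, both possibly partial,
\[
\Omega(\Q(g))\cdot\bigl(\QIC(f)-O(1)\bigr)\;\le\;\QIC(g\circ f^n)\;\le\;O(\Q(g))\cdot\bigl(\QIC(f)+1\bigr).
\]
\end{theorem}

Thus the factor is $\Theta(\sqrt n)$ for gap-majority and OR, $\Theta(n)$ for majority and XOR, and $\Theta(\sqrt{k(n-k+1)})$ for the threshold at $k$. Some additive loss is necessary: the AND of $n$ one-bit equalities is equality, which costs $O(1)$.

The proof applies to any gadget. Let $\lambda(g)$ be the \emph{spectral sensitivity} of $g$, the largest eigenvalue of the graph that joins two valid inputs when they differ in one bit and have different values.

\begin{theorem}[Composition with arbitrary gadgets]\label{thm:all}
For every non-constant Boolean $g$ on $n$ bits and every Boolean two-party function $f$, both possibly partial,
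\begin{align*}
\QIC(g\circ f^n)&\ge \Omega(\lambda(g))\cdot\QIC(f)-O\bigl(\min\{n,\ \Q(g)\log 2n\}\bigr),\\
\QIC(g\circ f^n)&\le O(\Q(g))\cdot\bigl(\QIC(f)+\log 2n\bigr).
\end{align*}
\end{theorem}

Huang's theorem gives $\lambda(g)\ge\sqrt{\deg g}$ for total $g$ \cite{Hua19,ABKRT21}. A read-once De Morgan formula on $n$ variables has degree $n$ \cite{ABKRT21} and query complexity $O(\sqrt n)$ \cite{Rei11}. Every such formula, of any depth, therefore satisfies $\QIC(g\circ f^n)=\Theta(\sqrt n\cdot\QIC(f))$ once $\QIC(f)$ exceeds a sufficiently large constant times $\log 2n$.

\subsection{Related work and scope}

Razborov \cite{Raz03} determined the quantum communication complexity of total symmetric gadgets composed with the two-bit AND, up to a logarithmic factor. Matrix methods handle general gadgets, but they place a spectral condition on $f$ or use a specific $f$ \cite{She11,SZ09,LZ10}. Quantum information complexity was introduced by Touchette \cite{Tou15}, and has been applied to disjointness in \cite{BGKMT15,YZ26}. For further classical composition theorems, see \cite{Saw26b}.

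The closest work is by Ben-David, Bouland, Garg, and Kothari \cite{BBGK18}. For total symmetric $g$ and arbitrary $f$, they show that composition multiplies the logarithm of the approximate $\gamma_2$ norm by $\widetilde{\deg}(g)^{1-o(1)}$. They also carry their argument for OR over to quantum information complexity, recovering the bound for disjointness up to logarithmic factors. We share their strategy, which goes back to \cite{CDNT98}: use a protocol for the composed function as a subroutine to learn many values of $f$. To our knowledge, Theorem~\ref{thm:sym} is the first composition theorem in quantum communication that covers all symmetric gadgets, assumes no structure on $f$, and loses only constants.

Two restrictions should be kept in mind. Theorem~\ref{thm:gap} starts from the \emph{communication} of the given protocol and preserves rounds up to a constant factor, whereas \cite{Saw26a} starts from information and preserves rounds exactly. Theorems~\ref{thm:sym} and~\ref{thm:all} have information on both sides, but do not preserve rounds.

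\section{Preliminaries}

\paragraph{Notation.} All domains are finite and Boolean values are $\pm1$. An input of a partial function is \emph{valid} if the function is defined there. An input of $g\circ f^n$ is valid if its $n$ instances are valid for $f$ and their values are valid for $g$. The problem $F^m$ asks for the values of $m$ instances of $F$. A protocol for $F^m$ \emph{fails} if any answer is wrong. It has \emph{average error} $\eps$ if, on every valid input, the expected fraction of wrong answers is at most $\eps$. Constants in $O(\cdot)$ are universal.

\paragraph{Quantum protocols.} The players share an input-independent pure state, which also supplies workspace and public randomness. They apply local unitaries controlled on their inputs and exchange messages whose lengths are fixed in advance. A round is one message, and the cost is the total number of qubits sent. Bob produces the answer. We defer all measurements, so a protocol can be reversed, and can be run on a superposition of inputs.

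The \emph{ideal gate} for $F$ XORs the binary encoding of $F(x,y)$ into a register of Bob, where $x$ and $y$ are the contents of registers held by Alice and Bob. An \emph{equality gate} is the ideal gate for equality over any finite alphabet.

\begin{fact}\label{fact:clean}
Suppose a protocol computes $F$ with error $\eps$ on every valid input. Running it, copying the answer, and reversing it implements the ideal gate to within $2\sqrt\eps$ in norm, with the workspace restored, on every state supported on valid inputs.
\end{fact}

Indeed, for each input the part of the state with a wrong answer has norm at most $\sqrt\eps$, and the error vectors of different inputs are orthogonal. We call this a \emph{clean run}.

\paragraph{Information cost.} Purify the input as $\sum_{x,y}\sqrt{\mu(x,y)}\ket x\ket y\ket{x,y}_R$, where neither player holds $R$. Following \cite{Tou15}, define
\[
\QIC_\mu(\pi):=\frac12\sum_k I(M_k:R\mid B_k),
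\]
where $M_k$ is the $k$-th message and $B_k$ is everything else its receiver holds at that time. Let $\QIC_\mu(F,\eps)$ be the infimum over protocols with error at most $\eps$ under $\mu$. Set
\[
\QIC(F):=\sup_\mu\ \sup_{\eps>0}\ \QIC_\mu(F,\eps),
\]
where $\mu$ ranges over distributions on valid inputs. We use both directions of Touchette's theorem that information equals amortized communication.

\begin{proposition}[Direct sum; \cite{Tou15}]\label{prop:ds}
Suppose an $r$-round protocol for $F^m$ has cost $C$, and its expected fraction of wrong answers under $\mu^m$ is $\eps$. Then some $r$-round protocol for $F$ has error $\eps$ and information cost at most $C/m$ under $\mu$.
\end{proposition}

\begin{proof}
Embed the input in a public random coordinate $i$. The other purified instances come from prior entanglement, with $R_{<i}$ given to Bob and $R_{>i}$ to Alice. A message $M$ of $\ell$ qubits to Bob contributes
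\[
\frac1{2m}\sum_i I(M:R_i\mid BR_{<i})=\frac1{2m}I(M:R_1\cdots R_m\mid B)\le\frac \ell m.
\]
For messages to Alice, use the chain rule in the opposite order.
\end{proof}

\begin{proposition}[Compression; \cite{Tou15}]\label{prop:compress}
For every $\rho>\QIC(F)$, every $\mu$, and every $\eps>0$, there are an $m$ and a protocol for $F^m$ of cost at most $\rho m$ that errs on each coordinate with probability at most $\eps$ under $\mu^m$.
\end{proposition}

\paragraph{Spectral sensitivity.} In the graph defining $\lambda(g)$, the edges in any one direction form a matching. The spectral adversary bound \cite{BSS03} therefore gives $\lambda(g)=O(\Q(g))$.

\paragraph{Pointers.} A \emph{pointer} over $\mathbb Z_L$ is a pair of registers, one for each player, whose state lies in the span of the vectors $\ket{j,j}$. The \emph{uniform pointer} $u:=L^{-1/2}\sum_j\ket{j,j}$ is free, since it is prior entanglement.

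\begin{fact}[Pointer test]\label{fact:test}
With one equality gate, the players can flip a qubit of Bob exactly on the component of a pointer orthogonal to $u$.
\end{fact}

\begin{proof}
Alice applies the Fourier transform and Bob its complex conjugate. This sends $\sum_j e^{2\pi\mathrm i aj/L}\ket{j,j}$ to $\sum_k\ket{k,k+a}$, whose registers are equal exactly when $a=0$. They apply the equality gate, negate its target qubit, and undo the transforms.
\end{proof}

\section{Overview}

Both lower bounds come from protocols that solve many instances of $f$ for each call to $g\circ f^n$.

For Theorem~\ref{thm:gap}, we run the given protocol on a superposition of subsets of the $n$ instances. Adding instance $i$ to a subset changes the expected answer by an amount that correlates with $f(X_i,Y_i)$. Once $\sqrt n$ times the expected answer is written into a phase, Bob can estimate all $n$ of these changes together. The following lemma produces the phase with a constant-factor increase in rounds.

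\begin{lemma}\label{lem:phase}
Let an $r$-round protocol of cost $C$ output a sign with expectation $a(x,y)$, and let $t>0$. There is a protocol with $8r+O(1)$ rounds and cost $O((t+1)(C+\log(t+2)))$ whose final state, on every input $(x,y)$, is within $0.01$ of $e^{\mathrm i t a(x,y)}$ times its initial state.
\end{lemma}

For Theorems~\ref{thm:sym} and~\ref{thm:all}, we use two auxiliary measures.

\begin{definition}
$\Rate(F)$ is the infimum of all $\rho$ such that, as $T\to\infty$, the problem $F^T$ has protocols of cost at most $\rho T$ and worst-case failure probability $o(1)$.
\end{definition}

\begin{definition}
A \emph{shared query algorithm} is a protocol without inputs that may use equality gates and \emph{query gates}
\[
\ket i_{\rm Alice}\ket{i',c}_{\rm Bob}\ \longmapsto\ w_i^{\,c\cdot[i=i']}\ket i\ket{i',c},\qquad c\in\{0,1\},
\]
to a string $w\in\{\pm1\}^n$. Its cost is the number of qubits sent plus the number of these gates. Let $\tau(g)$ be the least cost of computing $g(w)$ with error $1/3$ in this model.
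\end{definition}

The first step replaces information by rate and supplies the upper bounds.

\begin{lemma}\label{lem:rate}
For all Boolean two-party functions $F,f$ and every non-constant $g$:
\begin{enumerate}
\item $\QIC(F)\le\Rate(F)\le2\,\QIC(F)$.
\item $\Rate(F)=O(\QCC(F)+1)$.
\item If a shared query algorithm computes $g$ with error $1/3$, cost $q$, and $q'$ query gates, then $\Rate(g\circ f^n)=O(q'\cdot\Rate(f)+q)$.
\end{enumerate}
\end{lemma}

The second step is our main lemma.

\begin{lemma}\label{lem:main}
For every $f$ and every non-constant $g$,
\[
\lambda(g)\cdot\Rate(f)=O\bigl(\Rate(g\circ f^n)+\tau(g)\bigr).
\]
\end{lemma}

The idea is to take a long list of instances with balanced values $z_j$ and to count copies of the state $v\propto\sum_j z_j\ket{j,j}$. Using a stack of such copies, the players can simulate queries to $z$ without looking at their inputs. A simulated algorithm takes from the stack only the \emph{net} number of copies that it adds to its own registers, however many queries it makes. Now, on a suitable state of $n$ pointers, one call to $g\circ f^n$ raises the expected number of copies of $v$ by $\lambda(g)$. The players undo the call with a simulated algorithm for $g$, which moves these copies onto the stack. After many such cycles, they spend the stack on reading values of $f$.

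\begin{proof}[Proof of Theorem~\ref{thm:all}]
Reading every bit shows $\tau(g)\le n$. Alternatively, Bob runs an optimal query algorithm and lends Alice a copy of the index for each query. This uses $\Q(g)$ query gates and costs $O(\Q(g)\log2n)$. Apply Lemmas~\ref{lem:rate} and~\ref{lem:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
We may assume that $f$ is non-constant. As in \cite{NW99}, let $\gamma$ be the maximum of $\sqrt{l(n-k)}/(l-k)$ over valid Hamming weights $k<l$ on which $g$ differs.

We first show that $\tau(g)=O(\gamma)$. Put $\phi_k=\arcsin\sqrt{k/n}$. For $k,l$ as above,
\[
\phi_l-\phi_k\ge\sin(\phi_l-\phi_k)=\frac{l-k}{\sqrt{l(n-k)}+\sqrt{k(n-l)}}\ge\frac1{2\gamma}.
\]
Amplitude estimation \cite{BHMT02} finds the angle of the input to within $1/(5\gamma)$, with probability $2/3$, using $O(\gamma)$ controlled Grover iterations. Let the index register be a pointer over $\mathbb Z_n$, and let Bob hold the controls. By Fact~\ref{fact:test}, each iteration costs $O(1)$.

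Next, take $k,l$ attaining $\gamma$, and put $\Delta=l-k$, $a=\lfloor l/\Delta\rfloor$, and $b=\lfloor(n-k)/\Delta\rfloor$. Let $g'$ be the partial function on $n'=a+b-1$ bits that distinguishes weight $a-1$ from weight $a$. Repeat each bit $\Delta$ times, then append $l-a\Delta$ fixed bits that count toward the weight and $n-k-b\Delta$ that do not. This reduces $g'$ to $g$. The players can do the same with instances of $f$, so $\Rate(g'\circ f^{n'})\le\Rate(g\circ f^n)$.

The graph of $g'$ is biregular with degrees $a$ and $b$, so $\lambda(g')=\sqrt{ab}\in[\gamma/2,\gamma]$. The bound on $\tau$, applied to $g'$, gives $\tau(g')=O(\sqrt{ab})$. Moreover, $\gamma=O(\Q(g'))=O(\Q(g))$ and $\Q(g)\le\tau(g)=O(\gamma)$. The lower bound now follows from Lemma~\ref{lem:main} for $g'$, and the upper bound from Lemma~\ref{lem:rate}(3) for $g$. Lemma~\ref{lem:rate}(1) converts both to information.
\end{proof}

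We prove Lemma~\ref{lem:phase} and Theorem~\ref{thm:gap} in Section~\ref{sec:phase}, Lemma~\ref{lem:rate} in Section~\ref{sec:rate}, and Lemma~\ref{lem:main} in Section~\ref{sec:main}.

\section{Conversion of Expectations to Phases}\label{sec:phase}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Fix the input. Let $\omega$ be the initial state of the given protocol, $V$ its unitary, and $Z$ Bob's $\pm1$-valued output observable. Put $U=V^\dagger ZV$ and $R=2\ket\omega\bra\omega-I$. Then $U=U^\dagger$ and $\bra\omega U\ket\omega=a$. Applying $U$ takes $2r$ rounds and $2C$ qubits.

\medskip\noindent\emph{A small phase.} A \emph{slot} consists of a flag qubit held by Bob and a copy of the workspace, in the initial state $o=\ket0\ket\omega$. Write $\widehat B$ for an operator $B$ on the workspace, controlled on the flag. Define the anti-Hermitian operators
\[
J=\ket1\bra0-\ket0\bra1,\qquad \Gamma=J\otimes\ket\omega\bra\omega,\qquad \Gamma'=\widehat{\mathrm iU}\ \Gamma\ \widehat{\mathrm iU}^{\,\dagger}.
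\]
We have $\Gamma o=\ket1\ket\omega$ and $\Gamma'o=\mathrm i\ket1U\ket\omega$. It follows that $\Gamma'\Gamma o=\mathrm ia\,o$ and $\Gamma\Gamma'o=-\mathrm ia\,o$. Hence
\[
W:=e^{\alpha\Gamma'}e^{\alpha\Gamma}e^{-\alpha\Gamma'}e^{-\alpha\Gamma}=I+\alpha^2[\Gamma',\Gamma]+O(\alpha^3)
\]
satisfies $\|Wo-e^{2\mathrm ia\alpha^2}o\|=O(\alpha^3)$. Apply $W$ to $m$ slots, where $2\alpha^2m=t$. The total phase is $e^{\mathrm ita}$ and the total error is $O(t^{3/2}m^{-1/2})$. This is at most $0.003$ for some $m=O((t+1)^3)$.

\medskip\noindent\emph{Few slots are active.} We have $e^{\pm\alpha\Gamma}=(e^{\pm\alpha J/2}\widehat R)^2$. Indeed, $\widehat R$ is the identity when the workspace is $\omega$, and anticommutes with $J$ when the workspace is orthogonal to $\omega$. So $W^{\otimes m}$ consists of eight layers of local flag rotations by $\pm\alpha/2$, eight layers of $\widehat R$, and four layers of $\widehat{\pm\mathrm iU}$.

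Only the rotations change the flags. Each flag therefore has amplitude at most $4\alpha$ on $\ket1$ at all times, and the expected number of raised flags is at most $16\alpha^2m=8t$. Restrict each controlled layer to the first $b$ slots with raised flags. By Markov's inequality, this adds an error of at most $12\cdot2\sqrt{8t/b}$, which is at most $0.003$ for some $b=O(t+1)$.

To run a restricted layer, Bob coherently lists these slots and lends Alice a copy of the list, using $O(b\log2m)$ qubits. The players swap the listed workspaces into $b$ fixed positions, apply $U$ or $R$ in parallel to the occupied positions, and swap back. The flags have not changed, so Bob can erase the list once Alice returns it.

\medskip\noindent\emph{The reflection.} We implement $R$ by the method of Harrow and Leung \cite{HL11}. The players share $\ell-1$ extra copies of $\omega$. Controlled on a register in uniform superposition over $\mathbb Z_\ell$, they cyclically shift the $\ell$ workspaces. They then reflect this register about its uniform state and undo the shift. This takes two messages of $O(\log\ell)$ qubits, and acts as the identity on $\omega$. For a unit vector $\xi\perp\omega$, the $\ell$ shifts of $\xi\otimes\omega^{\otimes(\ell-1)}$ are orthogonal, so their average has norm $\ell^{-1/2}$. The procedure thus acts as $-I$ on such states, up to error $2\ell^{-1/2}$. Some $\ell=O(b^2)$ makes the error over all $8b$ uses at most $0.003$.

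In total, we use $8r+O(1)$ rounds and $O(b(C+\log 2m+\log\ell))$ qubits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $A$ be the answer of the given protocol and write $f_i=f(X_i,Y_i)$. The normalized sum $\Sigma=n^{-1/2}\sum_if_i$ has second moment $1$ and fourth moment at most $3$, so H\"older's inequality gives $\E|\Sigma|\ge1/\sqrt3$. If $A\Sigma<0$, then either $|\Sigma|<0.01$ or the protocol errs. By Cauchy--Schwarz,
\begin{equation}\label{eq:corr}
\E[A\Sigma]\ge 1/\sqrt3-2\bigl(0.01+\sqrt{0.01}\bigr)>0.35.
\end{equation}

For $S\subseteq[n]$, let $P(S)=\E[A\mid X_S,Y_S]$. This is the expected answer of an $r$-round protocol of cost $C$ in which both players know $S$: they replace the instances outside $S$ with public samples from $\mu$. Consider the protocol in Figure~\ref{fig:gap}, with $t=\sqrt n/3$.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
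\begin{center}\textbf{A protocol for $f^n$ over $\mu^n$}\end{center}
\begin{enumerate}
\item Bob prepares $2^{-n/2}\sum_S\ket S\ket S$ and sends the second register to Alice.
\item The players apply the phase $e^{\mathrm itP(S)}$ using Lemma~\ref{lem:phase}.
\item Alice returns her copy of $S$, and Bob erases it.
\item Bob measures each of his $n$ qubits in the basis $(\ket0\pm\mathrm i\ket1)/\sqrt2$ and outputs the resulting signs $B_1,\ldots,B_n$.
\end{enumerate}
\end{minipage}}
\caption{Guessing all $n$ values with $O(\sqrt n)$ runs of the gap-majority protocol.}\label{fig:gap}
\end{figure}

For a uniform $S$, let $D_i=P(S\cup\{i\})-P(S\setminus\{i\})$. Since $f_i$ has mean zero and is independent of the other instances, $\E[f_iD_i]=\E[f_iA]$. By \eqref{eq:corr}, we get $\sum_i\E[f_iD_i]\ge0.35\sqrt n$.

Let $\E[A\mid X,Y]=\sum_{I\subseteq[n]}a_I$ be the Efron--Stein decomposition over the $n$ independent instances. Its terms are orthogonal, and $P(S)=\sum_{I\subseteq S}a_I$. Therefore
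\begin{equation}\label{eq:energy}
\sum_i\E[D_i^2]=\sum_I|I|\,2^{1-|I|}\,\E[a_I^2]\le1.
\end{equation}

If the phase were exact, the expectation of $B_i$ given the input would be $\E_S\sin(tD_i)$. The error in Step 2 changes it by at most $0.02$. Using $|\sin x-x|\le x^2/2$, we obtain
\[
\frac1n\sum_i\E[f_iB_i]\ge\frac{0.35\,t}{\sqrt n}-\frac{t^2}{2n}-0.02>0.04.
\]
The expected fraction of correct answers thus exceeds $0.51$. The protocol has $8r+O(1)$ rounds and cost $O(\sqrt n(C+\log2n))+2n$. Proposition~\ref{prop:ds} completes the proof.
\end{proof}

\section{Amortization of Information Cost}\label{sec:rate}

We now prove Lemma~\ref{lem:rate}. The main point is that quantum players can cheaply find and correct rare errors, an idea from \cite{BNRW07}.

\begin{claim}\label{clm:repair}
Suppose $F$ has a protocol with error $1/3$ and cost $q$. Suppose also that $F^m$ has a protocol with cost $\rho m$ and average error $2^{-j^2}$, for some $m$ and some integer $j\ge4$. Then, as $T\to\infty$, the problem $F^T$ has protocols with failure probability $o(1)$ and cost
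\[
\bigl(\rho+O(j^22^{-j/2}(q+1))+o(1)\bigr)\,T.
\]
The same holds for shared query algorithms, with any fixed price per query gate.
\end{claim}

\begin{proof}
Put $\eps_j=2^{-j^2}$ and $b=2^j$. Run $b$ independent copies of the protocol on $bm$ instances. With public randomness, order the instances of each copy uniformly and independently, and group together those in the same position. Within a group, the $b$ answers are wrong independently, each with probability at most $\eps_j$.

In each group, Bob runs exact Grover search for a unique wrong answer \cite{BHMT02}. He checks the position found and corrects it if necessary. With ideal gates for $F$, this repairs a lone wrong answer and never spoils a correct one. Each of the $O(\sqrt b)$ gates is implemented by lending Alice the index and making a clean run of the majority of $O(j^2)$ repetitions of the protocol for $F$. By Fact~\ref{fact:clean}, the outcome is within statistical distance $\eps_{j+1}/2$ of the ideal one.

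The new average error is at most $b\eps_j^2+\eps_{j+1}/2\le\eps_{j+1}$, because $j\ge4$. The added cost per instance is $O(j^22^{-j/2}(q+1))$.

Iterating gives, for each $i\ge j$, a protocol on $m_i\le m2^{i^2/2}$ instances with average error $2^{-i^2}$. The added costs sum to $O(j^22^{-j/2}(q+1))$ per instance. Given a large $T$, choose $i$ with $im_i\le T<(i+1)m_{i+1}$. Run $\lceil T/m_i\rceil$ copies of this protocol, padding with repeated instances. Padding costs a factor of at most $1+1/i$, and the expected number of wrong answers is at most $2T2^{-i^2}=o(1)$. The argument applies unchanged to shared query algorithms.
\end{proof}

Taking $m=1$, $j=4$, and a constant number of repetitions proves item 2 of Lemma~\ref{lem:rate}. In particular, equality over any alphabet has rate $O(1)$, as it does classically \cite{FKNN95}.

An \emph{assisted protocol} may apply the ideal gate of any function $h$ to valid inputs, at a price of $2\,\Rate(h)$. Equality gates thus have price $O(1)$.

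\begin{claim}\label{clm:batch}
Suppose that for every $\eps>0$ there are an $m$ and an assisted protocol for $F^m$ with cost at most $\rho m$ and average error $\eps$. Then $\Rate(F)\le\rho$.
\end{claim}

\begin{proof}
Run $T$ copies in lockstep. Replace each layer of $T$ ideal gates for $h$ by a clean run of a nearly optimal protocol for $h^T$. The number of layers does not depend on $T$. For large $T$, we thus get an ordinary protocol for $F^{mT}$ with cost at most $(\rho+\eps)mT$ and average error $2\eps$. Apply Claim~\ref{clm:repair} with $2\eps=2^{-j^2}$ and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of items 1 and 3 of Lemma~\ref{lem:rate}]
For item 3, price each query gate at $1+\Rate(f)$. Claim~\ref{clm:repair} gives shared query algorithms for $g^T$ with failure probability $o(1)$ and priced cost $O(q+q'\Rate(f))\,T$. To implement a query, Bob computes $c\cdot[i=i']$ and lends Alice a copy of this bit. The players load instance $i$ if the bit is $1$, and a fixed valid pair otherwise. One ideal gate for $f$ then applies the required phase, after which they uncompute. The assisted cost per query is $O(1+\Rate(f))$, so Claim~\ref{clm:batch} applies.

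For item 1, Proposition~\ref{prop:ds} gives $\QIC(F)\le\Rate(F)$. Conversely, fix $\rho>\QIC(F)$ and $\eps>0$. For each $\mu$, take the protocol of Proposition~\ref{prop:compress}, on $m_\mu$ instances. Its error per coordinate stays below $2\eps$ under $\nu^{m_\mu}$ for all $\nu$ in an open neighborhood of $\mu$. By compactness, finitely many of these neighborhoods cover all distributions, and this cover has a positive Lebesgue number.

Now take any $T$ valid instances, with empirical distribution $\nu$. By exchanging a random sample whose size does not depend on $T$, the players select a neighborhood that contains $\nu$ with probability at least $1-\eps$. They randomly partition the instances into blocks of size $m_\mu$ and run the selected protocol on each block. Alice sends the leftover inputs outright. Each block is within statistical distance $o(1)$ of $\nu^{m_\mu}$, so the average error is $3\eps+o(1)$.

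To make the message lengths independent of the selection, the players alternate single qubits, which at most doubles the cost. The total is $(2\rho+o(1))T$, and Claim~\ref{clm:batch} gives $\Rate(F)\le2\,\QIC(F)$.
\end{proof}

\section{Extraction of Base Instances}\label{sec:main}

This section proves Lemma~\ref{lem:main}. Write $F=g\circ f^n$, $\lambda=\lambda(g)$, and $\kappa=\Rate(F)+\tau(g)$. We may assume that $f$ is non-constant and that $\lambda>0$, in which case $\lambda\ge1$. Since $\tau(g)\ge\Q(g)$, we have $\kappa\ge1$ and $\lambda=O(\kappa)$.

A \emph{pool} is a list of $L$ valid instances $(x_j,y_j)$ with values $z_j=f(x_j,y_j)$. Its \emph{bias} is $\theta=\frac1L\sum_jz_j$. A \emph{labeled sample} is a pair $(j,z_j)$ with $j$ uniform. In the next lemma and its proof, the cost counts qubits and equality gates.

\begin{lemma}\label{lem:sampler}
For every $\delta>0$ there are $s\ge1$ and $\theta_0>0$, depending only on $f,g,\delta$, with the following property. For every $L$, some protocol with equality gates has cost $O(s\kappa/\lambda)$ and, on every pool of size $L$ with $|\theta|\le\theta_0$, gives Bob an output within statistical distance $\delta$ of $s$ independent labeled samples.
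\end{lemma}

\paragraph{Pointers as qubits.} Assume $|\theta|<1$. Let $e_+$ and $e_-$ be the normalized uniform superpositions of $\ket{j,j}$ over the indices with $z_j=+1$ and $z_j=-1$. Their span $\mathcal P$ has a second orthonormal basis
\[
u=\sqrt{\tfrac{1+\theta}2}\,e_++\sqrt{\tfrac{1-\theta}2}\,e_-,\qquad v=\sqrt{\tfrac{1-\theta}2}\,e_+-\sqrt{\tfrac{1+\theta}2}\,e_-,
\]
where $u$ is the uniform pointer. Define $Z$ and $X$ on $\mathcal P$ by $Ze_\pm=\pm e_\pm$ and $Xe_\pm=e_\mp$. On $\mathcal P^{\otimes m}$, let $N$ be the observable that counts the factors equal to $v$. When $\theta=0$, the operator $Z$ exchanges $u$ and $v$, the operator $X$ is the reflection about $u$, and $N=\frac12\sum_i(I-X_i)$.

For a string $w$, write $e_w=\bigotimes_ie_{w_i}$. Let $(\psi_w)$ be a real unit eigenvector, with eigenvalue $\lambda$, of the graph defining $\lambda(g)$. Put
\[
\psi=\sum_{w\text{ valid}}\psi_we_w,\qquad \psi'=\sum_{w\text{ valid}}g(w)\psi_we_w.
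\]
For $\theta=0$, summing over ordered pairs of valid strings at distance one gives
\begin{equation}\label{eq:gain}
\bra{\psi'}N\ket{\psi'}-\bra\psi N\ket\psi=\sum_{w\sim w'}\psi_w\psi_{w'}\,\frac{1-g(w)g(w')}2=\lambda.
\end{equation}

\paragraph{The stack.} The \emph{stack} consists of $H$ further pointers and a counter, of which each player has a copy. Unused pointers are free, so we take $H$ large enough that the stack never fills. For a parameter $T$, define
\[
\sigma_k=\ket{k,k}\otimes v^{\otimes k}\otimes u^{\otimes(H-k)},\qquad \beta_h=\frac1{\sqrt T}\sum_{k=h}^{h+T-1}\sigma_k.
\]
The states $\sigma_k$ are orthonormal, so $\|\beta_h-\beta_{h'}\|^2\le2|h-h'|/T$.

Consider a shared query algorithm on $m$ bits that applies the unitary $U_w$ to its workspace when the string is $w$. It defines the operator $U=\sum_w\ket{e_w}\bra{e_w}\otimes U_w$ on $m$ pointers and the workspace. The stack lets the players apply $U$ without reading the pool.

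\begin{claim}\label{clm:stack}
Let $\theta=0$, and let the algorithm have cost $q$. There is a protocol $\widetilde U$ of cost $O(q)$ with the following property. Let $\chi,\chi'$ be states of $\mathcal P^{\otimes m}$ and the workspace with $\|U\chi-\chi'\|\le\eps$. Let $\nu,\nu'\in\{0,\ldots,m\}$ satisfy $\E_\chi|N-\nu|\le d$ and $\E_{\chi'}|N-\nu'|\le d$. Then, for $h\ge m$,
\[
\bigl\|\widetilde U(\chi\otimes\beta_h)-\chi'\otimes\beta_{h+\nu-\nu'}\bigr\|\le\eps+2\sqrt{2d/T}.
\]
\end{claim}

\begin{proof}
Replace each query gate by the following steps, which cost $O(1)$ and use a spare pointer $P$ in state $u$.
\begin{enumerate}
\item Bob computes $c'=c\cdot[i=i']$ and gives Alice a copy. If $c'=1$, both swap pointer $i$ with $P$.
\item By Fact~\ref{fact:test}, Bob computes a bit $b$ that is $0$ if $P$ is $u$ and $1$ if $P$ is $v$. He gives Alice a copy.
\item If $c'=1$, both swap $P$ with stack pointer number $k+b$, where $k$ is the counter. In that case they also add $2b-1$ to the counter and then flip $b$.
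\item They undo Step 2 and then Step 1.
\end{enumerate}
After Step 3, the bit $b$ again describes $P$, so Step 4 erases it. For $c'=0$ nothing changes. For $c'=1$, the effect on pointer $i$ and the stack is
\[
u\otimes\sigma_k\mapsto v\otimes\sigma_{k-1}\quad(k\ge1),\qquad v\otimes\sigma_k\mapsto u\otimes\sigma_{k+1}.
\]
This is the query $Z_i$, together with the shift of the stack that keeps $N+k$ fixed.

Let $\Pi_a$ project onto $N=a$. For $k\ge m$, define the isometry $E(\chi\otimes\sigma_k)=\sum_a\Pi_a\chi\otimes\sigma_{k-a}$. By the preceding paragraph, $E$ intertwines each query with its simulation. The other gates touch neither the $m$ pointers nor the stack. Hence $\widetilde UE=E(U\otimes I)$ exactly. Finally,
\[
\|E(\chi\otimes\beta_{h+\nu})-\chi\otimes\beta_h\|^2=\sum_a\|\Pi_a\chi\|^2\,\|\beta_{h+\nu-a}-\beta_h\|^2\le2d/T.
\]
Likewise, $E(\chi'\otimes\beta_{h+\nu})$ is within $\sqrt{2d/T}$ of $\chi'\otimes\beta_{h+\nu-\nu'}$. The claim follows from the triangle inequality.
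\end{proof}

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{center}\textbf{The sampler, with parameters $K,T$ and $s=\lfloor K\lambda T/2\rfloor$}\end{center}
\begin{enumerate}
\item Prepare $T$ groups of $n$ pointers in the state $\psi^{\otimes T}$, and the stack in the state $\beta_{nT}$.
\item Repeat $K$ times:
\begin{enumerate}
\item Make a clean run of a protocol for $F^T$ on the instances selected by the pointers, applying the product of the $T$ answers as a phase.
\item Apply the same phase again by a clean run of a shared query algorithm for $g^T$, simulated with the stack.
\end{enumerate}
\item Take $s$ fresh uniform pointers. With the stack, simulate the algorithm that reads their $s$ values into Bob's memory. Bob measures these values and his halves of the pointers.
\end{enumerate}
\end{minipage}}
\caption{Producing $\Omega(\lambda)$ labeled samples per instance of $g\circ f^n$.}\label{fig:sampler}
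\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
The protocol is given in Figure~\ref{fig:sampler}. We first analyze it for $\theta=0$.

\medskip\noindent\emph{Preparation and cost.} Controlled on a qubit of Bob, the players can apply $Z$ to a pointer directly: Alice lends $x_j$ to Bob, at cost $2\lceil\log|\mathcal X|\rceil$. They can apply a controlled $X$ with two pointer tests. Three such gates, with Hadamard gates on Bob's side, swap a pointer in $\mathcal P$ with a qubit of Bob.

For Step 1, Bob prepares the desired state locally and swaps it into the at most $(2n+1)T$ pointers involved. He also sends Alice her counter, which takes one of $T$ values. This is exact, and costs at most $c_0T$ for some $c_0\ge1$ depending only on $f$ and $g$. Fix $K=\lceil c_0\rceil$ and let $T$ be large.

In Step 2(a), use a protocol of cost at most $(\Rate(F)+1)T$. In Step 2(b), use the algorithm of cost $O(\tau(g)T)$ from Claim~\ref{clm:repair}. Both fail with probability $o(1)$ as $T\to\infty$. The total cost is
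\[
c_0T+O(K\kappa T)+O(s)=O(s\kappa/\lambda).
\]

\medskip\noindent\emph{Correctness.} Let $\nu_0$ and $\nu_1$ be the integers nearest to the means of $N$ in $\psi^{\otimes T}$ and $\psi'^{\otimes T}$. By \eqref{eq:gain}, $\nu_1-\nu_0\ge\lambda T-1$. In either state, $N$ is a sum of $T$ independent variables in $[0,n]$. Its expected distance from the corresponding integer is therefore at most $n\sqrt T+1=o(T)$. By Fact~\ref{fact:clean} and Claim~\ref{clm:stack}, for $h\ge nT$, Steps 2(a) and 2(b) act as
\[
\psi^{\otimes T}\otimes\beta_h\ \longmapsto\ \psi'^{\otimes T}\otimes\beta_h\ \longmapsto\ \psi^{\otimes T}\otimes\beta_{h+\nu_1-\nu_0},
\]
each up to error $o(1)$. After $K$ repetitions, $h\ge nT+K(\lambda T-1)\ge s$.

The algorithm simulated in Step 3 takes $u^{\otimes s}$, where $N=0$, to
\[
\Bigl(L^{-1/2}\sum_j\ket{j,j}\ket{z_j}\Bigr)^{\otimes s}.
\]
In this state, $N$ is a sum of $s$ independent bits. Claim~\ref{clm:stack} therefore applies with $m=s$ and $d=\sqrt s+1=o(T)$. Measuring the displayed state gives $s$ independent labeled samples. There are only $2K+2$ steps, so we can fix $T$ such that their error bounds sum to at most $\delta/2$. This choice does not depend on the pool.

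\medskip\noindent\emph{Small bias.} Keep the protocol fixed, and define the ideal state between steps by the same formulas, using the vectors $e_\pm,u,v$ of the given pool. The error bound for Step 2(a) on its ideal state is unchanged, since that state is still supported on valid inputs of $F^T$.

Every other step is a fixed sequence of pointer tests, controlled $Z$ gates, swaps of pointers, and operations on other registers. These preserve the tensor product of the spaces $\mathcal P$ with the other registers. In the basis $e_\pm$, their matrices and the ideal states depend on the pool only through $\theta$, and do so continuously. So for some $\theta_0>0$ independent of $L$, the errors sum to at most $\delta$ whenever $|\theta|\le\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix $\delta>0$ and take $s,\theta_0$ from Lemma~\ref{lem:sampler}. We solve $M$ instances of $f$, where $M\to\infty$, as follows.
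\begin{enumerate}
\item The players evaluate $\lceil\sqrt M\rceil$ random instances directly, to estimate the mean value. They append $M$ known instances chosen to cancel this estimate. The resulting pool has $|\theta|\le\theta_0$ with probability $1-o(1)$.
\item They run the sampler $\lceil2M/s\rceil$ times independently. For each sampled instance, Bob answers with a label he received for it.
\item Bob uses $M$ bits to tell Alice which original instances were missed. They solve the first $\lceil M/2\rceil$ of these, padding if there are fewer, with cost at most $(\Rate(f)+1)\lceil M/2\rceil$ and failure probability $o(1)$. Bob answers arbitrarily on any that remain.
\end{enumerate}

With ideal samples, each instance is missed with probability at most $(1-\frac1{2M})^{2M}\le1/e$. By the bounded differences inequality, at most $M/2$ original instances are missed, except with probability $o(1)$. Couple each run of the sampler to ideal samples so that they agree with probability $1-\delta$. In expectation, at most $\delta(2M+s)$ samples differ. Each of these causes at most one wrong label and one additional missed instance. The average error is thus at most $4\delta+o(1)$.

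As an assisted protocol, this costs $O(\kappa/\lambda)+O(1)+\frac12\Rate(f)$ per instance, with constants independent of $\delta$. Since $\lambda=O(\kappa)$, Claim~\ref{clm:batch} gives
\[
\Rate(f)\le O(\kappa/\lambda)+\tfrac12\Rate(f).
\]
The rate of $f$ is finite, so rearranging proves the lemma.
\end{proof}

\section{Discussion}

\paragraph{Comparison with \cite{SY26,Saw26a}.} The classical proofs decompose the variance of the sum conditioned on the transcript. A quantum protocol has no transcript, so we work with its expected answer. In \cite{Saw26a}, the constant loss comes from a bound on the total squared increments of a sequence of conditional expectations. Inequality \eqref{eq:energy} plays the corresponding role here: it is why one control qubit per instance is enough. Figure~\ref{fig:gap} is a form of Jordan's gradient estimation \cite{Jor05}. Earlier conversions of probabilities to phases were sequential \cite{GAW19} or of logarithmic depth \cite{OWY25}.

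\paragraph{Comparison with \cite{BBGK18}.} Their learning subroutine is Belovs's algorithm for group testing \cite{Bel15}, and they ask for analogous algorithms for gadgets other than OR and XOR. Figure~\ref{fig:sampler} gives an amortized one for every gadget with a sensitive edge, with ordinary queries allowed during preparation. The stack is modeled on {\AA}berg's ladder for catalytic coherence \cite{Abe14}. Related simulations of an oracle from copies of a state appear in cryptography \cite{GZ25}. The new step is to \emph{fill} the stack with calls to the composed function, at the rate given by \eqref{eq:gain}. On the upper-bound side, a query-to-communication simulation without logarithmic overhead was known for total symmetric gadgets, in terms of the exact communication complexity of $f$ \cite{CCHMPW22}.

\paragraph{Open questions.} We do not know whether Theorem~\ref{thm:all} holds with $\Q(g)$ in place of $\lambda(g)$ for every gadget. We also do not know whether the communication $C$ in Theorem~\ref{thm:gap} can be replaced by information cost.

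\end{document}
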